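# An Algorithm to Learn Read-Once Formulas over Threshold Gates and Gates of Small Trace Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trace dimension of a monotone function measures how freely its minterms and maxterms intersect. We consider read-once formulas on $n$ variables whose gates are Boolean threshold functions or arbitrary monotone functions of trace dimension at most $d$. Given $d$, a deterministic algorithm identifies any such formula from $n^{O(d^2)}$ membership queries in time $n^{O(d^2\log n)}$. Depth and fan-in are unrestricted. For threshold, monotone $k$-DNF and monotone $k$-CNF gates, with $k$ fixed, the time is polynomial. We also show that no generic transformation from gates to formulas exists: some projection closed monotone basis is learnable in polynomial time from membership queries, while its read-once formulas of depth two require exponentially many queries.

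**Key words.** membership queries, read-once formulas, threshold functions, VC dimension, dualization, modular decomposition

## 1. Introduction

A learner with only membership queries receives no counterexamples. It must find every feature of the target on its own, and must also know when none is left. For monotone functions, two largely separate lines of work explain when this can be done efficiently.

The first concerns read-once formulas. Angluin *et al.* (1993) treated AND and OR gates, and Bshouty *et al.* (1994) treated threshold gates. The transformations of the latter paper, applied to the algorithm of Bshouty *et al.* (1995), also cover monotone gates of constant fan-in. These targets may have exponentially many minterms and maxterms, but their gates are very restricted.

The second concerns dualization. Any monotone function is learnable in time quasi-polynomial in its total number of minterms and maxterms (Bioch & Ibaraki 1995, Fredman & Khachiyan 1996); the exponent was recently improved in arXiv:2612.11633. Here no structure is assumed, but the bound is already superpolynomial for read-once formulas.

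In this paper we learn a class that contains both kinds of target. Its parameter, the *trace dimension*, is essentially the VC dimension of the maxterms inside one minterm, or of the minterms inside one maxterm. It is at most $d$ for each of the following monotone functions:

- a function of $d$ variables, a $d$-DNF or a $d$-CNF;
- a function in which no minterm shares more than $d$ variables with a maxterm (for $d=1$ these are the read-once functions over AND and OR; see Karchmer *et al.* 1993);
- a function with fewer than $2^d$ minterms and fewer than $2^d$ maxterms, such as one computed by a decision tree with fewer than $2^d$ leaves.

Our main result, Theorem 4.5, says that read-once formulas over all gates of trace dimension at most $d$, together with all threshold gates, are learnable with $n^{O(d^2)}$ membership queries in time $n^{O(d^2\log n)}$. Thus the number of queries is polynomial for fixed $d$, and the time is quasi-polynomial for polylogarithmic $d$. An exponent growing with $d$ is unavoidable. We know of no earlier subexponential algorithm for this class. On the previously studied subclasses, the specialized algorithms remain faster.

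Section 3 learns a single gate. The closest earlier results are polynomial time duality tests for *explicitly listed* hypergraphs with bounded intersections (Elbassioni & Rauf 2010) or bounded VC dimension (Mary 2024). We cannot afford to list either family. We use the recursion of Fredman and Khachiyan's second algorithm, but keep only small representative families and measure progress by rank. The analysis borrows rank halving from communication complexity (Lovász & Saks 1993) and the counting of prediction mistakes from Littlestone (1988) and Alon *et al.* (2021).

Section 4 assembles gates into formulas. The underlying notion is modular decomposition (Möhring & Radermacher 1984), which can be computed from an explicit monotone DNF (Bioch 2005). With only an oracle, the difficulty is that one gate may agree with a whole subformula on all but one assignment. Section 5 shows that, for general learnable gates, this difficulty cannot be overcome.

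## 2. Basic Definitions

Functions are monotone and Boolean unless stated otherwise. The variable set is $V$, with $|V|=n\ge2$, and $1\le d\le n$. We identify an assignment with the set of variables it sets to 1, and call that set *true* or *false* according to the value of the function. We write $Z+x$ and $Z-x$ for insertion and deletion. One set *misses* another if they are disjoint.

A *minterm* is a minimal true set. A *maxterm* is a minimal set whose complement is false. A set is false exactly when it misses some maxterm. With $n$ queries, the greedy procedure finds a minterm inside a true set, or a maxterm missing a false set. Exchanging 0 and 1 exchanges minterms and maxterms, so each of our statements has a *dual*.

For disjoint $W,Y\subseteq V$, the *projection* $f[W;Y]$ is the function $Z\mapsto f(Z\cup Y)$ on subsets of $W$. Each of its minterms is the intersection of $W$ with a minterm of $f$, and likewise for maxterms. The threshold function $Th^m_k$ is 1 when at least $k$ of its $m$ inputs are 1.

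**2.1. Trace dimension.** A family $\mathcal F$ *shatters* $J$ if every nonempty subset of $J$ equals $Z\cap J$ for some $Z\in\mathcal F$. (We do not require the empty subset.) A set is *tame* for $\mathcal F$ if none of its subsets of size $d+1$ is shattered.

A function has *trace dimension at most $d$* if every minterm is tame for its maxterms and every maxterm is tame for its minterms. Let $B_d$ be the class of these functions. It is closed under projection and duality. A nonempty shattered set $J$ lies in a member of $\mathcal F$, and $|\mathcal F|\ge2^{|J|}-1$. These two facts give the examples in the introduction.

Let $R_d$ be the class of read-once formulas whose gates are threshold functions or members of $B_d$. It too is closed under projection and duality. In a nonconstant formula we may assume that there are no constants, and that each gate has at least two inputs and depends on all of them.

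**2.2. Modules.** A set $M$ is a *module* of $f$ if all nonconstant projections $f[M;Y]$ are the same function, which we denote by $f_M$. The variables of a subformula of a read-once formula form a module. If $M$ is a module of $f$, then $M\cap W$ is a module of each projection onto $W$.

A function is *prime* if it has at least three variables, depends on all of them, and has no proper module with two or more variables. A prime member of $R_d$ consists of a single gate.

**2.3. Identification with queries.** A *membership query* returns $f(Z)$ for a chosen $Z$. The learner is given $n$ and $d$ and must output a formula equivalent to $f$. A *justifying pair* for $x$ consists of a false set $A$ and the true set $A+x$.

## 3. Learning a Single Gate

Throughout, let
$$\Phi=\sum_{i\le d}\binom ni\le(n+1)^d,\qquad L=\lfloor\log_2\Phi\rfloor+1 .$$
Let $\varphi(Z)\in GF(2)^\Phi$ have one coordinate for each set $J$ with $|J|\le d$, equal to 1 exactly when $J\subseteq Z$.

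**3.1. Representative families.** The first lemma is the standard polynomial proof of the Sauer–Shelah bound (see Smolensky 1997).

**LEMMA 3.1.** *Let $I$ be tame for $\mathcal F$, and let $\psi$ map the subsets of $I$ into a field. Some polynomial of degree at most $d$ in the variables of $I$ has value $\psi(Z\cap I)$ at every $Z\in\mathcal F\cup\{\emptyset\}$.*

PROOF. Start with the multilinear polynomial for $\psi$. If a monomial contains a set $J$ of $d+1$ variables, choose a nonempty $J'\subseteq J$ that is not of the form $Z\cap J$ with $Z\in\mathcal F$. The product $\prod_{x\in J'}x\prod_{x\in J\setminus J'}(1-x)$ vanishes on $\mathcal F\cup\{\emptyset\}$. Use it to replace $\prod_{x\in J}x$ by terms of lower degree, and repeat. □

A subfamily *represents* $\mathcal F$ if every set that is tame for $\mathcal F$ and misses a member of $\mathcal F$ also misses a member of the subfamily. By Lemma 3.1, the indicator of "$Z$ misses $I$" is a linear function of $\varphi(Z)$ on $\mathcal F$. We may therefore *prune* a representative family to at most $\Phi$ members by keeping a basis of its vectors $\varphi(Z)$.

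**3.2. Heights.** Let $\sigma$ be a sequence of literals, with positive variables $\sigma^+$ and negated variables $\sigma^-$. Call $\sigma$ *admissible* for a function if $\sigma^+$ is tame for its maxterms, and some maxterm contains $\sigma^-$ and misses $\sigma^+$.

For a finite set $D$ of admissible sequences, define $ht(\sigma)=0$ if $\sigma\notin D$, and otherwise
$$ht(\sigma)=1+\max_x\min\{ht(\sigma x),\,ht(\sigma\bar x)\}.$$
The *light literal* for $(\sigma,x)$ is whichever of $x,\bar x$ gives the smaller height, with ties going to $x$. Appending a light literal to a member of $D$ strictly lowers its height.

**LEMMA 3.2.** *All heights are at most $L$.*

PROOF. Form a matrix with a row for each tame set $I$ and a column for each maxterm $T$. Its entry is $\prod_{x\in I\cap T}z_x$, where the $z_x$ are indeterminates. By Lemma 3.1 its rank is at most $\Phi$.

Let $N_\sigma$ be the submatrix whose rows contain $\sigma^+$ and miss $\sigma^-$, and whose columns contain $\sigma^-$ and miss $\sigma^+$. If $\sigma$ is admissible, then $N_\sigma$ is nonzero. Setting $z_x=0$ cannot raise the rank, and it puts $N_\sigma$ into the form
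$$\begin{pmatrix}0&N_{\sigma x}\\ N_{\sigma\bar x}&*\end{pmatrix}.$$
Hence $\operatorname{rank}N_\sigma\ge\operatorname{rank}N_{\sigma x}+\operatorname{rank}N_{\sigma\bar x}$. By induction, $\operatorname{rank}N_\sigma\ge2^{ht(\sigma)-1}$ for $\sigma\in D$. □

**3.3. From minterms to maxterms.** Part (a) below adapts the subtransversal criterion of Boros *et al.* (1998).

**LEMMA 3.3.** *Suppose we have an oracle for $g\in B_d$ and a family $\mathcal S$ of at most $\Phi$ sets representing its minterms.*

*(a) Given disjoint $A,B$, we can find a maxterm containing $A$ and missing $B$, or report that none exists, in time $\Phi^{|A|}n^{O(1)}$.*

*(b) We can find a family representing the maxterms in time $(n\Phi)^{O(L)}$.*

PROOF. (a) Try all choices of $S_a\in\mathcal S$ for $a\in A$, and query $B\cup\bigcup_a(S_a-a)$. If this set is false, a maxterm missing it must meet every $S_a$, and so contains $A$.

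Conversely, let $T$ be a maxterm as required. For $a\in A$, the set $T-a$ is tame for the minterms and, by minimality of $T$, misses one of them. It therefore misses some $S_a\in\mathcal S$. For these choices the queried set misses $T$ and is false.

(b) Use (a) to compute the set $D$ of all admissible sequences of length at most $L$. For each choice of at most $L$ *exceptional* variables, scan the variables in order, starting with $\sigma$ empty. At an exceptional variable, make the light literal true and append it to $\sigma$. At any other variable, make the light literal false. If the resulting assignment is false, record a maxterm missing it.

Let $I$ be tame and false. We describe a scan whose result is false and contains $I$. Write $Y$ for the variables set to 1 so far. We maintain that $Y\cup I$ is false and that no member of $I$ has been set to 0. Some value of the next variable always preserves this. Make that variable exceptional only if the ordinary value does not.

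At the end $\sigma^+\subseteq I\subseteq Y$, the set $Y$ is false, and $Y+x$ is true for each $x\in\sigma^-$. Every maxterm missing $Y$ thus contains $\sigma^-$, so all prefixes of $\sigma$ are admissible. Those of length at most $L$ have positive, strictly decreasing heights. Lemma 3.2 gives $|\sigma|<L$, so this scan was tried. □

**3.4. The algorithm.** Let $f\in B_d$ be the target. We keep a global set $D$ of sequences, initially empty, and call *Explore* on $f$ and the empty sequence. Given a projection $g=f[W;Y]$, the routine returns a formula for $g$ and pruned families $\mathcal S(g)$ and $\mathcal T(g)$ representing its minterms and maxterms.

*Explore*$(g,\sigma)$

1. If $g$ is constant, return it with its minterms and maxterms.
2. If $\sigma\notin D$, add $\sigma$ to $D$ and restart the whole computation.
3. Choose $x\in W$. If the light literal is $\bar x$, perform the duals of steps 4 and 5, appending $\bar x$ in place of $x$.
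4. Let $g_0=g[W-x;\emptyset]$, and call *Explore*$(g_0,\sigma)$. For each $T\in\mathcal T(g_0)$, let $g_T=g[W\setminus(T+x);\{x\}]$, and call *Explore*$(g_T,\sigma x)$.
5. Obtain $\mathcal S(g)$ by pruning
$$\mathcal S(g_0)\cup\{S+x: T\in\mathcal T(g_0),\ S\in\mathcal S(g_T)\}.$$
Obtain $\mathcal T(g)$ by Lemma 3.3(b) and pruning. Return these with the formula $g_0\vee(x\wedge\bigvee_T g_T)$.

**3.5. Correctness and complexity.**

**THEOREM 3.4.** *Any $f\in B_d$ can be identified with at most $2(n+1)\Phi$ membership queries in time $n^{O(d^2\log n)}$. The algorithm outputs a formula over AND and OR, and families of size at most $\Phi$ representing the minterms and maxterms of $f$. For $2\le d\le n/2$, every deterministic learner for $B_d$ needs at least $\lfloor n/d\rfloor^d-1$ queries.*

PROOF. *Correctness.* The minterms of $g$ without $x$ are those of $g_0$. If $S$ is a minterm of $g_T$, then $S+x$ is a minterm of $g$, because $S$ misses $T$.

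Conversely, let $S+x$ be a minterm of $g$, with $x\notin S$. Then $S$ is false for $g_0$, and it is tame for the maxterms of $g_0$ because $g\in B_d$. It therefore misses some $T\in\mathcal T(g_0)$ and is a minterm of $g_T$.

So the recursive calls account for exactly the minterms of $g$, and the formula is correct. A set that is tame for the minterms of $g$ restricts to a tame set in each call. Hence the union in step 5 is representative.

*Time.* Every call satisfies two conditions:

- for $x\in\sigma^+$, we have $x\in Y$ and $f((W\cup Y)-x)=0$;
- for $x\in\sigma^-$, we have $x\notin W\cup Y$ and $f(Y+x)=1$.

Each holds when its literal is appended, and survives further projection. If $g$ is nonconstant, a minterm of $f$ inside $W\cup Y$ contains $\sigma^+$, and a maxterm missing $Y$ contains $\sigma^-$. Thus only sequences admissible for $f$ enter $D$.

Only light literals are appended, so $|\sigma|\le L$ by Lemma 3.2. There are at most $(2n+1)^L$ restarts. Between restarts there are $(n\Phi)^{O(L)}$ calls, each costing $(n\Phi)^{O(L)}$. This gives the time bound.

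*Queries.* We filter the queries before they reach the oracle. Keep the span $U$ of $\varphi(S)$ over the minterms $S$ of $f$ that the filter has found. Answer 1 to a query $Z$ if some $w\in U$ has $w_\emptyset=1$ and $w_J=0$ for all $J\not\subseteq Z$.

To see that this answer is correct, suppose $Z$ misses a maxterm $T$. Lemma 3.1 gives a polynomial of degree at most $d$ in the variables of $T$, with constant term 1, that vanishes on all minterms. As a linear functional it vanishes on $U$ but has value 1 at $w$, a contradiction.

Answer 0 by the dual rule. If neither rule applies, ask the oracle, and find a minterm inside $Z$ or a maxterm missing $Z$. Its vector is outside the corresponding span, since otherwise a rule would have applied. This happens at most $2\Phi$ times.

*Lower bound.* Take $d$ blocks of $\lfloor n/d\rfloor$ variables. Let $h$ say that some block contains two ones. Add to $h$ one term having a variable from each block. The result is a $d$-DNF. If all queries are answered according to $h$, each excludes at most one choice of the term. This is the adversary argument of Angluin (1988). □

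## 4. Learning Read-Once Formulas

**4.1. Outline of the algorithm.** Let $f\in R_d$. Until Section 4.6, assume that we have a justifying pair for every variable.

We collect *rules* $(u,w\to v)$, each saying that a module containing $u$ and $w$ must contain $v$. From the rules we build a read-once hypothesis $h$, and we compare it with $f$ on a test set. A disagreement yields a new rule, which can happen at most $n^3$ times. The main lemma says that agreement on the test set implies $h=f$.

**4.2. Enlarging a set that is not a module.**

**LEMMA 4.1.** *Suppose that $F[S;a]$ and $F[S;b]$ are nonconstant and differ at a given $X\subseteq S$. With polynomially many queries and polynomial time, we can find $v\notin S$ that lies in every module containing $S$. This conclusion holds for every monotone function agreeing with $F$ on the queries made.*

PROOF. Say $F(X\cup a)=1$ and $F(X\cup b)=0$. We query these values, and query $\emptyset$ and $S$ under each projection considered, which decides whether it is constant.

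Look for a variable $v$ on which $a$ and $b$ differ, and whose flip in one of them leaves that projection nonconstant. If the value at $X$ is unchanged, keep the flip and repeat. If it changes, output $v$. This is correct: for a module $M\supseteq S$ without $v$, the two nonconstant projections onto $M$ would be equal, and so would their restrictions to $S$.

Suppose no such flip remains. Then for $p\in a\setminus b$ and $q\in b\setminus a$,
$$F(S\cup(a-p))=0,\qquad F(a+q)=1,\qquad F(b+p)=1.$$
Let $M\supseteq S$ be a module. Both $a\setminus M$ and $b\setminus M$ induce $F_M$. The values at $X$ show that $M$ contains some $p\in a\setminus b$. For this $p$, the values $F(b+p)=1$ and $F(a)=0$ show that $M$ also meets $b\setminus a$.

For each pair $p,q$ as above, draw the arc $p\to q$ if $F(a-p+q)=0$, and $q\to p$ otherwise. If $p\notin M$, then $F[M;(a\setminus M)-p]$ differs from $F_M$ and is the constant 0. If $q\notin M$, then $F[M;(a\setminus M)+q]$ is the constant 1.

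So every arc between $M$ and its complement points into $M$, and every vertex outside $M$ has such an arc. A strong component with no outgoing arc therefore lies in $M$. Output any of its vertices. □

**4.3. Building a hypothesis.** We keep a set $E$ of queried assignments, initially the justifying pairs. Every rule will hold for all monotone functions that agree with $f$ on $E$.

The routine below contracts sets of variables. Each variable of the current set $W$ stands for a subformula containing it, and $F$ is a projection of $f$ onto $W$. The *closure* of a pair is the least subset of $W$ that contains it and is closed under the rules lying within $W$. Ties are broken in a fixed way.

*Build*

1. Set $W:=V$ and $F:=f$. Each member of $E$ is its own *image*.
2. While $|W|>1$:

   (a) Choose a pair $u,w$ whose closure $S$ is smallest.

   (b) Let $A,A+u$ be the images of the justifying pair for $u$. Put
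   $$\gamma=F[S;A\setminus S],\qquad F'=F[(W\setminus S)+u;\,A\cap S].$$
   For $Z\subseteq W$, let $Z'$ be $Z\setminus S$, with $u$ added if $\gamma(Z\cap S)=1$.

   (c) If $F'(Z')\ne F(Z)$ for some image $Z$, apply Lemma 4.1 to $S$ to obtain $v$. Add its queries to $E$, add the rule $(u,w\to v)$, and go to step 1.

   (d) Otherwise, apply the gate $\gamma$ to the subformulas that $S$ stands for, and let $u$ stand for the result. Replace $W$ by $(W\setminus S)+u$, $F$ by $F'$, and each image $Z$ by $Z'$.
3. Merge adjacent AND gates and adjacent OR gates, and return the formula $h$.

Images keep their values, so those in step (b) do form a justifying pair, and $h$ agrees with $f$ on $E$.

In step (c), the projection $F[S;Z\setminus S]$ separates $Z\cap S$ from whichever of $A\cap S$ and $(A\cap S)+u$ has the same $\gamma$-value. It is thus nonconstant and differs from $\gamma$ at one of these two points, so Lemma 4.1 applies. The new rule is valid because the old rules force a module containing $u,w$ to contain $S$. It is new because $S$ was closed.

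**LEMMA 4.2.** *Every gate of $h$ is AND, OR or prime. Suppose a monotone function $\gamma'$ agrees with a prime gate on all the input vectors that the gate receives from $E$. Then any module of $\gamma'$ containing two inputs contains them all.*

PROOF. Since $h$ agrees with the justifying pairs, its gates depend on all their inputs. A gate created with two inputs is therefore AND or OR.

Consider a gate created from a set $S$ with $|S|\ge3$, and replace it by $\gamma'$. The resulting formula agrees with $f$ on $E$, so it obeys the rules. The leaves below a module of $\gamma'$ form a module of this formula. By the choice in step (a), every pair in $S$ has closure $S$. This proves the second claim. Taking $\gamma'$ to be the gate itself proves the first. □

A prime gate of $h$ is a projection of $f$, so it is a threshold function or belongs to $B_d$. To identify it, consider for each two inputs the projections that set them to $01$ and to $10$. Run Theorem 3.4 on the first, stopping at its time and query bounds, and repeat each query on the second.

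Distinct members of $B_d$ cannot answer these queries alike. So a disagreement appears exactly when the gate is not symmetric, and in that case Theorem 3.4 identifies the gate. Otherwise it is a threshold function, and $n$ queries find the threshold.

We then equip each gate with a *list* of $n^{O(d)}$ of its maxterms, having two properties.

- **(L1)** For $|A\cup B|\le d+1$, if some maxterm contains $A$ and misses $B$, then a listed one does.
- **(L2)** The list represents the maxterms.

For gates in $B_d$, use Theorem 3.4 and Lemma 3.3(a). For threshold gates, (L1) is easy to arrange and implies (L2). Indeed, let $I$ be tame and miss a maxterm. If $|I|\le d$, apply (L1). Otherwise tameness forces the maxterms to have size at most $d$, and (L1) lists them all. Dual lists of minterms are made in the same way.

**4.4. The test set.** Identify each node of $h$ with its set of leaves, and each maxterm of a gate with a set of its children.

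A *marking* $\Xi$ is a nonempty set of nodes, in which each marked gate carries a maxterm from its list. Marked nodes and their ancestors are *live*. A marked gate uses the maxterm it carries. Any other live gate uses the first listed maxterm containing its live children. The marking is *valid* if every live gate uses a maxterm containing its live children.

A valid marking defines an assignment $y(\Xi)$. Marked leaves are 0. A child of a live gate that is not itself live is filled with zeros if it is in the maxterm used, and with ones otherwise. Every live node then has value 0, and raising any marked leaf makes $h$ true.

For a leaf $p$, let $K_p=y(\{p\})$. Call a set $M$ *aligned* if it is a node, or a nonempty union of children of one AND or OR gate. An aligned set is a module of $h$. The set $K_M=K_p\setminus M$ is the same for all $p\in M$, and $h[M;K_M]=h_M$.

We compare $f$ with $h$ on the following assignments and on their duals.

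**(T1)** The assignments $y(\Xi)$ and $y(\Xi)+p$, for each valid marking with at most $d+2$ marks and each marked leaf $p$.

**(T2)** For each prime node $v$, choose a leaf $\ell(c)$ in each child $c$, taking the first leaf in all but at most three children. For each such choice and each input vector $z$ that $v$ receives from $E$, the assignment
$$K_v\cup\bigcup_c(K_{\ell(c)}\cap c)\cup\{\ell(c):z_c=1\}.$$

**(T3)** For each AND node, take distinct children $c,c'$, a leaf $q\in c'$, and leaves $p,p'\in c$ forming a valid marking. In $y(\{p,p'\})$, replace the part in $c'$ by $K_q\cap c'$, and try all eight values of $p,p',q$. On these assignments $h$ is $(p\vee p')\wedge q$.

**(T4)** For each node $u$, choose a minimal $K^-\subseteq K_u$ with $h(u\cup K^-)=1$, and a maximal $K^+$ with $K_u\subseteq K^+\subseteq V\setminus u$ and $h(K^+)=0$. Test the single flips that witness this minimality and maximality. Also test $C\cup K^-$ and $C\cup K^+$ for all $C$ in one maximal chain from $\emptyset$ to $u$.

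As $|E|$ is polynomial in $n$, there are $n^{O(d^2)}$ tests.

**4.5. Main lemma for the tests.**

**LEMMA 4.3.** *If all tests pass, every nonempty module $M$ of $f$ is aligned, and $f[M;K_M]=f_M$.*

PROOF. First suppose that $M$ has leaves in two children of a prime node $v$. Use these in (T2), together with any leaf of a third child. The resulting projection of $f$ is a function $\gamma'$ as in Lemma 4.2, so the third leaf is in $M$. Repeating with other pairs of children gives $v\subseteq M$.

Now let $|M|\ge2$, and let $v$ be the lowest node containing $M$. If $v$ is prime, then $M=v$. By duality it remains to treat an AND node.

Let $c$ be a child of $v$ meeting $M$, and choose $q\in M\setminus c$. Since $\{p,q\}$ is not a module of $(p\vee p')\wedge q$, test (T3) shows the following: if $p\in M\cap c$, $p'\in c$, and $\{p,p'\}$ is valid, then $p'\in M$.

If $c$ is an OR node, any two leaves from different children form a valid marking, so $c\subseteq M$. If $c$ is prime, each of its children lies in a maxterm of its gate, and primeness rules out maxterms of size one. So $M$ meets two children of $c$, and again $c\subseteq M$. Hence $M$ is aligned.

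Finally, (T1) with one marked leaf in $M$ shows that $f[M;K_M]$ is nonconstant. □

**LEMMA 4.4.** *If all tests pass, then $f=h$.*

PROOF. Otherwise, take a lowest subformula of $f$, with variable set $M$, such that $f_M\ne h_M$. Write
$$f_M=g(f_{M_1},\dots,f_{M_m}),\qquad f_{M_j}=h_{M_j}.$$
All these sets are aligned. So a node of $h$ that meets $M_j$ either lies inside $M_j$ or properly contains it. If $M$ consists of only some children of an AND or OR gate, we ignore the others, which $K_M$ fixes. We may then regard $M$ as a node of $h$.

*Case 1: $g=Th^m_k$ with $1<k<m$.*

Suppose some node $u\subsetneq M$ lies in no $M_j$. Then it is the union of $s$ of them, with $2\le s<m$. By (T4), the projections $f[u;K^-]$ and $f[u;K^+]$ are nonconstant. They are therefore threshold functions of these $s$ inputs, with thresholds $j^-$ and $j^+$.

If $j^-<s$ and some input of $g$ outside $u$ is true under $K^-$, then a variable can be deleted from $K^-$, contrary to (T4). Thus $j^-\in\{s,k\}$. Dually, $j^+\in\{1,k-m+s\}$. It follows that $j^+<j^-$, so the two projections differ somewhere on every maximal chain. But $h[u;K^-]=h[u;K^+]$, which contradicts (T4).

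Hence every child of $M$ in $h$ lies in some $M_j$. If $M$ is an AND node, then $K_p$ for $p\in M$ is false although $m-1\ge k$ inputs of $g$ are true. This is impossible, and OR is dual. So $M$ is prime and its children are exactly the $M_j$. Its gate is a projection of $f$ onto one variable from each $M_j$, and depends on all of them. It therefore equals $g$, giving $h_M=f_M$, a contradiction.

*Case 2: $g\in B_d$.* This includes AND and OR.

By duality, assume that $f_M$ has a minterm $P$ with $h_M(P)=0$. For $p\in P$, let $M(p)$ be the set $M_j$ containing $p$. These sets form a minterm of $g$, and $P\cap M(p)$ is a minterm of $h_{M(p)}$. All markings below lie within $M$, so their assignments equal $K_M$ outside $M$. We use the following observation twice.

> $(*)$ There are no $p_1,\dots,p_{d+1}\in P$ such that, for every nonempty $J\subseteq\{1,\dots,d+1\}$, some marking in (T1) marks $p_i$ for $i\in J$ and fills $M(p_i)$ with ones for $i\notin J$.

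Indeed, the sets $M(p_i)$ would be distinct. At the assignment for $J$ we have $f_M=0$, so the false inputs of $g$ contain a maxterm. This maxterm contains $M(p_i)$ for $i\in J$, since raising $p_i$ makes $f$ true. It omits $M(p_i)$ for $i\notin J$. Thus $d+1$ elements of a minterm of $g$ would be shattered.

Call a node of $h_M$ *open* if it meets $P$ and has value 0 on $P$. The node $M$ is open. No node inside an $M_j$ is open, since its variables could then be deleted from the minterm $P\cap M_j$. Consequently, if $u$ is open and prime and $p\in P\cap u$, then $M(p)$ lies inside a child of $u$.

*Step 1. Each open node $u$ has a listed maxterm $\tau_u$ whose members all have value 0 on $P$.*

Let $I_u$ be the set of children with value 1. It misses some maxterm. For AND and OR, all maxterms are listed. For prime $u$, by (L2) it suffices to show that $I_u$ is tame.

Suppose $c_1,\dots,c_{d+1}\in I_u$ are shattered, and choose $p_i\in P\cap c_i$. Given $J$, use (L1) to mark $u$ with a maxterm containing exactly those $c_i$ with $i\in J$. Also mark $p_i$ for $i\in J$. This contradicts $(*)$.

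Let $O_u$ be the set of open members of $\tau_u$. The other members miss $P$. Let $\mathcal O$ be the tree obtained by starting at $M$ and passing from each $u$ to the members of $O_u$. Call $u\in\mathcal O$ *flexible* if some maxterm of its gate contains $O_u$ together with a child $c\notin\tau_u$ that meets $P$.

*Step 2. At most $d$ nodes are flexible.*

For such $u$ and $c$, choose $p\in P\cap c$. Then $M(p)$ lies within the children outside $\tau_u$. This is clear for prime $u$. An OR node is never flexible. For an AND node, either $M(p)\subseteq c$, or $M(p)$ is a union of children that all have value 1 on $P$.

Suppose $u_1,\dots,u_{d+1}$ are flexible, with corresponding $c_i$ and $p_i$. Given $J$, mark $p_i$ for $i\in J$, and mark $u_i$ with $\tau_{u_i}$ for $i\notin J$.

The live children of a node $u\in\mathcal O$ lie in $O_u$, except for $c_i$ when $u=u_i$ and $i\in J$. Every other live gate has one live child. By flexibility and (L1), the marking is valid. It fills $M(p_i)$ with ones for $i\notin J$, contradicting $(*)$.

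*Step 3. Some test fails.*

Every leaf $u$ of the tree $\mathcal O$ is flexible. For there $O_u$ is empty, some child outside $\tau_u$ meets $P$, and every child lies in a maxterm.

Mark each flexible $u$ with $\tau_u$. The live nodes within $M$ are then exactly those of $\mathcal O$. Each $O_u$ has at most $d$ members, so the marking is valid. At a node that is not flexible, any maxterm containing $O_u$ has no other member meeting $P$.

Thus every subtree filled with zeros misses $P$, and the resulting assignment $y$ contains $P$. So $f(y)=1$ and $h(y)=0$, contradicting (T1). □

**4.6. Correctness and complexity.**

**THEOREM 4.5.** *Given $d$, a deterministic algorithm exactly identifies any $f\in R_d$ with $n^{O(d^2)}$ membership queries in time $n^{O(d^2\log n)}$. It outputs a read-once formula in which each gate is given as a threshold function or by a formula over AND and OR.*

PROOF. With justifying pairs, run *Build*, identify the gates, and run the tests. If they pass, output $h$, which is correct by Lemma 4.4. Otherwise add a failed assignment to $E$ and repeat.

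Without a new rule, *Build* would return the same $h$, which no longer agrees with $f$ on $E$. So each repetition adds a rule, and there are at most $n^3+1$ rounds. The bounds follow from Theorem 3.4 and the number of tests.

We remove the justifying pairs by the transformation of Bshouty *et al.* (1994, Section 4.4), which we recall. Let $W$, initially empty, be the set of variables for which pairs are known. Put $f_0=f[W;\emptyset]$ and $f_1=f[W;V\setminus W]$.

Compare these functions on the restrictions of the known pairs. If they agree there, the restrictions are justifying pairs for both. We then run the algorithm on $f_0$ and repeat each query on $f_1$. If no disagreement appears, then $f_0=f_1$, and both equal $f$ by monotonicity. From a disagreement, raising the variables outside $W$ one at a time yields a pair for a new variable. The overhead is a factor $O(n)$. □

**COROLLARY 4.6.** *Given $m\ge2$, read-once formulas over threshold gates and monotone gates with at most $m$ minterms and $m$ maxterms are learnable from membership queries in time $n^{O(\log^2m\,\log n)}$. This includes monotone gates computed by decision trees with $m$ leaves.*

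**COROLLARY 4.7.** *For fixed $k$, read-once formulas over threshold, monotone $k$-DNF and monotone $k$-CNF gates of any fan-in are learnable from membership queries in polynomial time.*

PROOF. Take $d=k$. This basis is projection closed, and only the identification of gates and the construction of lists need to change.

For a prime gate, construct three candidates: a $k$-DNF from the assignments with at most $k$ ones, a $k$-CNF dually, and a threshold function from a maximal chain. One is correct. Equivalence of a monotone $k$-DNF and a monotone CNF is decidable in polynomial time (Eiter & Gottlob 1995), and fixing variables in turn finds a point where they differ. A threshold function that differs from a $k$-DNF does so on a set of size at most $k$ or on the full set, and dually. So we can eliminate the wrong candidates.

Lists with property (L1) come from Lemma 3.3(a), using all minterms of a $k$-DNF, and dually. Property (L2) was used only in Step 1 of Lemma 4.4, for prime $u$, and is now unnecessary. If $g$ is a $k$-DNF, then $|I_u|\le k$. If $g$ is a $k$-CNF, so is the gate at $u$, since it is a projection of $f$ onto variables in distinct $M_j$. In both cases (L1) supplies $\tau_u$. □

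## 5. Transformations

**5.1. Negations.** Our basis is closed under duality, so negations in a read-once formula can be moved to the leaves. Bshouty *et al.* (1994, Sections 4.1 and 4.2) convert a membership query learner for a projection closed monotone class into a membership and equivalence query learner for its unate extension. The conversion uses $O(n)$ runs of the learner, $O(n)$ equivalence queries and polynomial additional work. Thus the bounds of Section 4.6 also hold for formulas with negations, if $O(n)$ equivalence queries are allowed.

**5.2. A transformation from gates to formulas does not exist.** Section 4 used the trace dimension of the gates as well as their learnability. Some such additional hypothesis is necessary.

**THEOREM 5.1.** *There is a monotone basis, closed under projection and renaming of variables, that is learnable in polynomial time from membership queries, but whose read-once formulas of depth two require $2^{\Omega(n)}$ deterministic membership queries.*

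PROOF. Call a function *special* if it has the form
$$Th^{j+m}_{j+1}(x_1\vee y_1,\dots,x_j\vee y_j,z_1,\dots,z_m)\ \vee\ T,\qquad j,m\ge1.$$
Here the displayed variables are distinct, and the term $T$ contains all $x_i$ and $y_i$, no $z_i$, and possibly further variables. The basis consists of the special functions and all monotone read-once threshold formulas, including the constants.

*Closure.* Setting a variable of $T$ to 0 removes $T$, and setting some $z_i$ to 1 makes $T$ redundant. Setting $z_i=0$ lowers $m$, and setting $x_i$ or $y_i$ to 1 lowers $j$. If $m$ or $j$ reaches 0, the function is read-once. Setting a further variable of $T$ to 1 preserves the form.

*Learnability.* Let $\mathcal A$ be the $O(n^3)$ time learner of Bshouty *et al.* (1994) for monotone read-once threshold formulas. Run it, with its time limit, on the target and on each projection setting one variable to 0.

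If the target is special, the run with $x_1=0$ succeeds. Its nondegenerate output formula, which is unique (Heiman *et al.* 1990), displays the remaining pairs and the set $\{y_1,z_1,\dots,z_m\}$. Guess $y_1$, and find $T$ as the only minterm missing all $z_i$. We obtain $O(n^2)$ candidates from the basis, one of them correct.

Two inequivalent candidates can be separated in polynomial time. If both are read-once threshold formulas, run $\mathcal A$ on both until their answers differ. Otherwise one is special, with term $T$. Compare the two at the assignment $T$, and recursively compare their projections $v=0$ for each $v\in T$. This recursion has depth at most two. Querying the separating points leaves only correct candidates.

*Lower bound.* Let $n=4k$ and $h=Th^{2k}_{k+1}(x_1\vee y_1,\dots,x_{2k}\vee y_{2k})$. For each set $K$ of $k$ indices, put
$$f_K=h\vee\bigwedge_{i\in K}(x_i\wedge y_i).$$
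This is a special gate whose inputs $z_i$ are the gates $x_i\vee y_i$ for $i\notin K$. It differs from $h$ at exactly one assignment, and that assignment determines $K$. An adversary answering according to $h$ forces $\binom{2k}{k}-1$ queries. □

## 6. Conclusions

Small trace dimension allows a monotone function to be learned without listing its minterms or maxterms. Unlike learnability alone, it also suffices for learning read-once compositions, even with threshold gates added.

We have not obtained polynomial time for $R_d$ with $d$ fixed. Only the identification of single gates and the construction of their lists take superpolynomial time. We also do not know whether the exponent $O(d^2)$ in the number of queries can be reduced to $O(d)$, as it can for one gate.
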